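# On Convexifying Two-Stage Stochastic Disjunctive Programs without a Super-Facial First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal and Mehrotra gave a linear programming equivalent for the second stage of a two-stage stochastic disjunctive program (TSS-DP) whose first stage is super-facial, so that every feasible first stage point is a vertex of its linear relaxation. We remove this condition and determine what its removal costs. Consider a TSS-DP with $p$ first stage variables, $N$ scenarios, integer data and a bounded first stage. Assume that each second stage is in disjunctive normal form and that its terms share a pointed recession cone. We construct an exact formulation of polynomial size in which every second stage is a linear program. When $p$ and the size of each disjunction are fixed, it uses $p\log_2N+O(1)$ auxiliary binary variables. In this regime, with data bounded by $N^p$, we prove that the smallest formulation with $\kappa\log_2N$ binary variables has worst-case size $N^{p+1-\kappa+o(1)}$ for every $\kappa\in[0,p]$. The lower bound holds for scenarios with two variables and one two-term disjunction, even if any fixed number of general integer variables is also allowed.

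## 1. Introduction

We study the two-stage stochastic disjunctive program (TSS-DP)

$$
\min\Big\{c^Tx+\sum_{\omega\in\Omega}p_\omega Q(\omega,x):x\in X\Big\},\tag{1}
$$

where $\Omega$ consists of $N$ scenarios with probabilities $p_\omega>0$, and $Q(\omega,x):=\min\{g(\omega)^Ty:y\in\mathcal K(\omega,x)\}$ with

$$
\mathcal K(\omega,x):=\Big\{y\in\mathbb R^q:\bigvee_{h\in H}\big(T^h(\omega)x+W^h(\omega)y\ge r^h(\omega)\big)\Big\}.\tag{2}
$$

The first stage set is

$$
X:=\Big\{x=(x',x'')\in V\times\mathbb R^d:\bigvee_{h\in S}\big(A^hx\ge b^h\big)\Big\}\subseteq\mathbb R^p,\tag{3}
$$

where $V$ is a set of vertices of a polytope $B\subseteq\mathbb R^{p-d}$. For example, $x'$ may be binary. The choice $d=p$, in which $x'$ is absent and we put $|V|=1$, gives an arbitrary disjunctive first stage. Our assumptions are:

(i) Each linear system in (2) and (3), and the description of $B$, has at most $m$ rows and integer data of absolute value at most $\Delta$, where $\Delta\ge2$.

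(ii) Each set $\{x:A^hx\ge b^h\}$ is bounded.

(iii) For each $\omega$, the cone $C(\omega):=\{y:W^h(\omega)y\ge0\}$ is pointed and independent of $h$.

Assumption (iii) is the usual common recession cone condition [15] together with pointedness. It holds whenever the terms include bounds on $y$. We assume neither that $X$ is finite nor that recourse is relatively complete. We write

$$
\mathcal P:=\{(x,(y(\omega))_{\omega\in\Omega}):x\in X,\ y(\omega)\in\mathcal K(\omega,x)\text{ for all }\omega\}.
$$

A *formulation* of $\mathcal P$ is a linear system in $(x,y)$ and auxiliary variables, with some variables declared binary or integer, whose feasible set projects onto a set with convex hull $\operatorname{conv}(\mathcal P)$. When $d<p$, the restriction $x'\in V$ is also kept. The *size* of a formulation is its number of inequalities, an equation counting as two. A formulation is exact for all linear objectives at once.

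Bansal and Mehrotra [6, Theorems 8 and 9] treat super-facial first stages, which correspond to $d=0$. They apply Balas's extended formulation [3] to each scenario and obtain a formulation of size linear in $N$ with a linear second stage. Related results appear in [5, 7]. Example 1 of [6] shows that convexifying a scenario need not convexify $\mathcal K(\omega,x)$ when $x$ is not a vertex.

Later work deals with such points in several ways. Zou, Ahmed and Sun [25] expand the first stage in binary, which is exact for bounded integer variables and approximate for continuous ones. Cifuentes, Dey and Xu [10] close the duality gap when the shared variables are binary. For mixed-integer first stages, scaled cuts [18], ReLU Lagrangian cuts [4, 11] and generalized dual decomposition [24] give convergent algorithms, but do not provide a compact exact formulation. Modeling each disjunction separately is exact, but uses $N\lceil\log_2|H|\rceil$ binary variables even with a logarithmic encoding [22].

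We show that logarithmically many binary variables in $N$ suffice. Put

$$
t:=|S|+N|H|,\qquad F:=\sum_{i=1}^{q+1}\binom mi,\qquad k^*:=d\big(\lceil\log_2t\rceil+\lceil\log_2F\rceil\big).
$$

Throughout, $\mathrm{poly}$ denotes a polynomial in $p,q,m$ and $\log\Delta$. Under (i)–(iii), we construct a formulation of size $t\cdot\mathrm{poly}$ with $k^*$ auxiliary binary first stage variables, in which every second stage is a linear program (Theorems 1 and 2). For $d=0$ there are no auxiliary binary variables, and we recover the result of [6] under our assumptions.

We also prove a matching lower bound. For each fixed $p$ and all large $N$, there is an instance with $q=|H|=2$ for which every formulation of size $s$, with $k$ binary variables and a fixed number of general integer variables, satisfies

$$
2^ks\ge N^{p+1-o(1)}
$$

(Theorem 3). This determines the whole trade-off between size and binary variables when $d=p$, the disjunctions have fixed size and $\Delta\le N^p$ (Corollary 3). In particular, a pure linear programming equivalent has worst-case size $N^{p+1+o(1)}$ in this class.

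Restricting the first stage to finitely many candidate points is a classical idea [1, 21]. Our upper bound encodes the candidates implicitly, as vertices of a small polytope. Parameterized lower bounds of the form $n^{\Omega(k)}$ are known for other polytopes [13], but they do not identify the exponent. The closest lower bound is due to Kwan, Sauermann and Zhao [17], who construct polytopes of dimension $n^{o(1)}$ with at most $n$ vertices and extension complexity $n^{1-o(1)}$. We borrow their use of low-degree polynomials that vanish on the multiples of a modulus. The new steps are to realize such polynomials by scenarios of constant size, to gain a factor $N$ beyond the number of first stage points, and to allow general integer variables.

**Organization of this paper:** Section 2 collects standard facts. Section 3 convexifies the second stage and derives a finite L-shaped method. Section 4 proves the lower bounds, including one showing that the number of binary variables must also grow with the size of a scenario. Section 5 concludes.

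## 2. Necessary background on formulations

In this section, we recall three tools.

*Circuits.* Give each gate of a Boolean circuit a variable in $[0,1]$. Impose $u=1-a$ for a NOT gate with input $a$, and $u\le a$, $u\le b$, $u\ge a+b-1$ for an AND gate with inputs $a,b$. If the circuit's inputs are binary, the only solution of these *gate constraints* is the vector of gate values (see [23]). Every polynomial-time computation has circuits of polynomial size, which can be constructed in polynomial time.

*Products.* Let $|x|\le M$ and $\zeta\in\{0,1\}$. The McCormick inequalities [20]

$$
|w|\le M\zeta,\qquad |x-w|\le M(1-\zeta)\tag{4}
$$

hold if and only if $w=\zeta x$.

*Extension complexity.* For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of facets of a polyhedron that projects onto $P$. It does not increase on passing to a face or a projection. If $P$ has a formulation of size $s$ with $k$ binary variables and no other integer variables, then $\operatorname{xc}(P)\le2^k(s+1)$ by Balas's theorem [3]; see [9, Section 3]. Kaibel and Weltge [16] proved that $\mathrm{COR}(n):=\operatorname{conv}\{aa^T:a\in\{0,1\}^n\}$ has extension complexity at least $1.5^n$.

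## 3. Convexifying the second stage of general TSS-DPs

In this section, we replace $X$ by a lifted first stage whose points are vertices of a polytope of size independent of $N$. Assumptions (i)–(iii) are in force throughout.

We regard the disjunction in (3) as an extra scenario $0$ with term set $S$ and no $y$-variables. Thus $\mathcal K(0,x)$ is a single point if $x$ satisfies that disjunction, and is empty otherwise. Let $\Omega_0:=\Omega\cup\{0\}$. There are $t$ terms in all, and we pad each with zero rows to exactly $m$ rows.

### 3.1 Candidate first stage solutions

**Definition 1.** A *pin* consists of a term $Tx+Wy\ge r$ and a set $J$ of at most $q+1$ of its rows such that $\{u:u^TW_J=0\}$ is a line. Let $u$ be a nonzero integer vector on this line, chosen by a fixed polynomial-time routine. The *equation* of the pin is $u^TT_Jx=u^Tr_J$. A list of $d$ pins, with equations $Ex=e$, is *regular* if the columns of $E$ belonging to $x''$ form a nonsingular matrix.

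Let $\hat X$ be the set of points $x$ with $x'\in V$ that satisfy the equations of some regular list.

**Lemma 1.** $\operatorname{conv}(\mathcal P)=\operatorname{conv}\{(x,y)\in\mathcal P:x\in\hat X\}$.

*Proof.* Fix $x'\in V$ and one term for each $\omega\in\Omega_0$. This gives a polyhedron $\Pi$, and $\mathcal P$ is the union of these polyhedra. If $\Pi$ is nonempty, its recession cone is the pointed cone $\{0\}\times\prod_\omega C(\omega)$. Every point of $\Pi$ is therefore a convex combination of points of $\Pi$ that share their $x$-part with a vertex. It suffices to show that $\bar x\in\hat X$ for every vertex $(\bar x,\bar y)$ of $\Pi$.

Let $\bar T_\omega x+\bar W_\omega y(\omega)\ge\bar r_\omega$ be the rows of scenario $\omega$ that are tight at this vertex. The left kernel of $\bar W_\omega$ is spanned by its nonzero vectors of minimal support. Each such support is a minimal dependent set of rows, so it has at most $q+1$ elements and defines a pin. Since these rows are tight, $\bar x$ satisfies the equation of the pin.

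Suppose that the $x''$-parts of all these equations do not span $\mathbb R^d$. Then there is $\delta=(0,\delta'')\ne0$ such that $\bar T_\omega\delta$ is orthogonal to the left kernel of $\bar W_\omega$ for every $\omega$. Hence $\bar T_\omega\delta+\bar W_\omega\delta_\omega=0$ for some $\delta_\omega$. Both points $(\bar x,\bar y)\pm\varepsilon(\delta,(\delta_\omega)_\omega)$ lie in $\Pi$ for small $\varepsilon>0$, a contradiction. So $d$ of these pins form a regular list. ∎

### 3.2 Linear programming equivalent for the second stage

Encode a pin by the index of its term and the index of $J$ among the $F$ possible row sets. A list of $d$ pins is then a vector $z\in\{0,1\}^{k^*}$.

We use a circuit with input $z$ and two outputs. The first is a flag, equal to $1$ exactly when $z$ encodes a regular list. The second is a bit vector $\zeta$ that, for a regular list, holds the entries of $(E,e)$ in two's complement. Thus $E=E(\zeta)$ and $e=e(\zeta)$ are linear in $\zeta$. The length of $\zeta$ is $\mathrm{poly}$, independently of $t$.

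This circuit needs only $t\cdot\mathrm{poly}$ gates. For each pin, a binary decoder with $O(t)$ gates computes the indicators of the $t$ terms. Each data bit of the selected term is an OR of at most $t$ indicators. What remains is to recover the row sets from their indices, compute the vectors $u$, and test nonsingularity. This is a polynomial-time computation on $\mathrm{poly}$ bits.

Let $M:=(p\Delta)^p$. By (i), (ii) and Cramer's rule, $X\subseteq[-M,M]^p$. Let $R=\{v:Gv\ge\gamma\}$ be the polytope in the variables $v=(x,\zeta,w)$ defined by:

- $x'\in B$, $-M\le x\le M$ and $0\le\zeta\le1$;
- the inequalities (4) for every triple $(w_{ij},\zeta_i,x_j)$;
- the equations $E(\zeta)x=e(\zeta)$, with each product $\zeta_ix_j$ replaced by $w_{ij}$.

This description has size $\mathrm{poly}$. The *lifted first stage* $\tilde X$ is defined by

$$
z\in\{0,1\}^{k^*},\quad\text{the gate constraints},\quad\text{flag}=1,\quad v\in R,\quad x'\in V.
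$$

**Lemma 2.** The set $\tilde X$ has at most $|V|2^{k^*}$ points, and its projection onto $x$ is $\hat X\cap[-M,M]^p$. For every point of $\tilde X$, the vector $v$ is a vertex of $R$.

*Proof.* A binary $z$ determines all gate values, including the binary vector $\zeta$. By (4), $w_{ij}=\zeta_ix_j$, so the equations in $R$ say $Ex=e$. The flag makes the list regular. Hence $z$ and $x'$ determine $x''$ and $w$, which gives the first two claims.

Now write $v$ as a convex combination, with positive weights, of points of $R$. All these points have the same $x'$, because $x'$ is a vertex of $B$. They have the same $\zeta$, because $\zeta$ is binary. By the preceding argument they also have the same $x''$ and $w$. ∎

For $\omega\in\Omega_0$, let $h$ range over the terms of $\omega$. Define $\mathcal K_{\rm tight}(\omega,v)$ by the following linear system, in which $x^h$ is the $x$-part of $v^h$:

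$$
\begin{aligned}
&y=\sum_hy^h,\qquad\sum_hv^h=v,\qquad\sum_h\lambda_h=1,\\
&Gv^h\ge\gamma\lambda_h,\qquad T^h(\omega)x^h+W^h(\omega)y^h\ge r^h(\omega)\lambda_h,\qquad\lambda_h\ge0\quad\text{for all }h.
\end{aligned}\tag{5}
$$

The first stage enters only through the right-hand side $v$.

**Theorem 1.** Under (i)–(iii), for every point of $\tilde X$ and every $\omega\in\Omega_0$,

$$
\operatorname{Proj}_y\mathcal K_{\rm tight}(\omega,v)=\operatorname{conv}\mathcal K(\omega,x).
$$

*Proof.* If $(x,y)$ satisfies term $h$, put $(\lambda_h,v^h,y^h)=(1,v,y)$ and set the other copies to zero. Since the left-hand side is convex, it contains the right-hand side.

Conversely, take a solution of (5). If $\lambda_h=0$, the bounds in $R$ give $v^h=0$, and so $y^h\in C(\omega)$. If $\lambda_h>0$, then $v^h/\lambda_h\in R$. Since $v$ is a vertex of $R$, all these points equal $v$, and hence $y^h/\lambda_h\in\mathcal K(\omega,x)$. Therefore $y\in\operatorname{conv}\mathcal K(\omega,x)+C(\omega)$. By (iii), this set equals $\operatorname{conv}\mathcal K(\omega,x)$. ∎

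Let $\mathcal P_{\rm tight}$ consist of the constraints of $\tilde X$ and the systems (5) for all $\omega\in\Omega_0$.

**Theorem 2.** Under (i)–(iii), $\mathcal P_{\rm tight}$ is a formulation of $\mathcal P$ of size $t\cdot\mathrm{poly}$, and it can be constructed in polynomial time. Its only nonconvex restrictions are $x'\in V$ and $z\in\{0,1\}^{k^*}$.

*Proof.* By Lemma 2 and Theorem 1, the projection of $\mathcal P_{\rm tight}$ is

$$
\bigcup_{x\in\hat X\cap X}\{x\}\times\prod_{\omega\in\Omega}\operatorname{conv}\mathcal K(\omega,x).
$$

A product of convex hulls is the convex hull of the product. By Lemma 1, the displayed set therefore has convex hull $\operatorname{conv}(\mathcal P)$. The circuit contributes $t\cdot\mathrm{poly}$ constraints, and each of the $t$ terms contributes $\mathrm{poly}$. Every step of the construction takes polynomial time. ∎

**Remark 1.** For $d=0$, the circuit is absent and one can take $R=B$. Then (5) is formulation (25) of [6] with the rows $x^h\in\lambda_hB$ added. These rows are needed. Take $X=\{0,1\}$ and the disjunction $(y=1+x)\vee(y=1-x)$. Without them, $\lambda_1=\lambda_2=\frac12$ and $x^1=-x^2=\frac12$ give $y=2$ at $x=0$, where only $y=1$ is feasible.

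Binary variables can be exchanged for size.

**Corollary 1.** Under (i)–(iii), for each integer $0\le k\le k^*$, there is a formulation of $\mathcal P$ with $k$ auxiliary binary variables and size $2^{k^*-k}\,t\cdot\mathrm{poly}$.

*Proof.* For each way of fixing the last $k^*-k$ bits of $z$, take a copy of the linear system of $\mathcal P_{\rm tight}$, including $0\le z\le1$. Scale its right-hand side by a nonnegative weight. Let the weights sum to one and the copies sum to the original variables. Require $x'\in V$, and require the first $k$ bits of $z$ to be binary.

A copy of weight zero contributes only a vector of $\prod_\omega C(\omega)$ to $y$. After normalization, each copy of positive weight has the same $x'$ and the same first $k$ bits as the sum, since these values are vertices of $B$ and $[0,1]^k$. That copy is thus feasible for $\mathcal P_{\rm tight}$. The new projection therefore lies in $\operatorname{conv}(\mathcal P)$, and it contains the projection of $\mathcal P_{\rm tight}$. ∎

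### 3.3 Decomposition algorithm

Since the recourse (5) is linear, the ordinary L-shaped method applies. The master problem minimizes $c^Tx+\theta$ over $\tilde X$, subject to a valid lower bound on $\theta$ and the cuts found so far. At its solution, we solve the linear programs over (5). If one is infeasible, we add a Farkas feasibility cut. Otherwise, we add the dual optimality cut and update the upper bound.

**Corollary 2.** Assume (i)–(iii), and that $g(\omega)^Ty\ge0$ on $C(\omega)$ for every $\omega$. This method finds an optimal solution of (1), or proves infeasibility, after at most $|V|2^{k^*}+1$ master problems.

*Proof.* The assumption on $g$ makes every feasible subproblem bounded. By Theorem 1, its value is $Q(\omega,x)$. Each visited point of $\tilde X$ is either cut off or receives an optimality cut that is exact there. If the master returns such a point again, its lower bound is at least the upper bound. The claim follows from Lemma 2 and Theorem 2. ∎

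Unlike Theorem 10 of [6], this does not require $X$ to be finite.

## 4. Lower bounds for formulations of TSS-DPs

In this section, we show that Corollary 1 has the best possible exponent in $N$. We take $d=p$. The bounds apply to all formulations, whether or not they decompose by scenario.

### 4.1 A counting bound with integer variables

The next lemma extends the rectangle covering argument of Yannakakis [23]. Its congruence step resembles the parity argument of [19]. For lower bounds on mixed-integer formulations based on flatness, see [9, 14].

**Lemma 3.** Suppose that $\operatorname{conv}(\mathcal P)$ is a polytope. For each $i$ in a finite set $I$, let $v_i$ be one of its vertices, and let $\psi_i$ be an affine function that is nonnegative on $\mathcal P$ and positive at $v_i$. Join distinct $i,j\in I$ when $\psi_i(v_j)\psi_j(v_i)=0$, and suppose that this graph has independence number at most $\alpha$, where $\alpha\ge1$. If $\mathcal P$ has a formulation of size $s$ with $k$ binary and $l$ general integer variables, then

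$$
|I|\le2^k(l+1)^l\big(s\alpha+(3\alpha)^{l+1}\big).
$$

*Proof.* Since $v_i$ is a vertex, it is the projection of a feasible point $u_i$ of the formulation. Let $\xi_i\in\mathbb Z^l$ be the general integer part of $u_i$. Choose $I'\subseteq I$ with $|I'|\ge|I|/(2^k(l+1)^l)$ on which the binary parts agree and the $\xi_i$ agree modulo $l+1$. For $i\in I'$, put $Z(i):=\{j\in I':\psi_i(v_j)=0\}$.

We claim that each $i\in I'$ has at least one of the following properties.

(A) Some inequality of the formulation is strict at $u_i$ and tight at every $u_j$ with $j\in Z(i)$.

(B) $\xi_i\notin\operatorname{aff}\{\xi_j:j\in Z(i)\}$, where the empty set has empty affine hull.

Suppose that both fail. Choose an affine basis of $\{\xi_j:j\in Z(i)\}$; it has between $1$ and $l+1$ elements. Average these elements with positive integer weights summing to $l+1$. By the congruences, the average $\xi^*$ is integral. It lies in the relative interior of $\operatorname{conv}\{\xi_j:j\in Z(i)\}$. With all sums over $Z(i)$, we can therefore write

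$$
\xi^*=\sum_j\lambda_j\xi_j,\qquad\xi_i=\sum_j\beta_j\xi_j,\qquad\sum_j\lambda_j=\sum_j\beta_j=1,\qquad\lambda_j>0.
$$

Consider the affine combination

$$
u(\varepsilon):=\sum_j(\lambda_j+\varepsilon\beta_j)u_j-\varepsilon u_i.
$$

Its binary part is the common one, and its general integer part is $\xi^*$. An inequality that is tight at $u(0)$ is tight at every $u_j$ with $j\in Z(i)$. Since (A) fails, it is also tight at $u_i$, and hence at $u(\varepsilon)$. So $u(\varepsilon)$ is feasible for small $\varepsilon>0$. But $\psi_i$ has value $-\varepsilon\psi_i(v_i)<0$ at its projection. This contradiction proves the claim.

Indices that satisfy (A) with the same inequality form an independent set. Hence at most $s\alpha$ indices satisfy (A).

Finally, let $I''$ be a set of indices satisfying (B) whose vectors $\xi_i$ have an affine hull of dimension at most $e$. We show by induction that $|I''|\le(3\alpha)^{e+1}$. For $e=-1$ the set is empty. Let $e\ge0$ and $I''\ne\emptyset$. By Turán's theorem, the graph induced on $I''$ has average degree at least $|I''|/\alpha-1$. Each edge $ij$ has $j\in Z(i)$ or $i\in Z(j)$. So some $i\in I''$ satisfies

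$$
|Z(i)\cap I''|\ge\tfrac12(|I''|/\alpha-1).
$$

By (B), the vectors indexed by $Z(i)\cap I''$ have an affine hull of dimension at most $e-1$. Thus $|I''|\le\alpha(2(3\alpha)^e+1)\le(3\alpha)^{e+1}$. Taking $e=l$ and adding the two counts proves the lemma. ∎

### 4.2 A graph on the integer grid

Fix $p$; implied constants may depend on it. For a large integer $L$, let $\rho_1<\dots<\rho_L$ be the first $L$ primes, and put

$$
n:=\rho_1\cdots\rho_L,\qquad U:=\{0,\dots,n-1\}^p,\qquad\eta:=\sqrt L\log L.
$$

Chebyshev's estimates give $\rho_L=O(L\log L)$ and $\log n=\Theta(L\log L)$. Hence $\eta=\Theta(\sqrt{\log n\log\log n})$. By Bertrand's postulate, we can choose distinct primes $\mu_1,\dots,\mu_p$ in $(\sqrt L,2^p\sqrt L]$.

For $a,x\in U$, define

$$
\nu_i=\nu_i(a,x):=|\{j\le L:x_i\not\equiv a_i\pmod{\rho_j}\}|.
$$

We use three properties of these numbers.

- By the Chinese remainder theorem, $\nu_i=0$ exactly when $x_i=a_i$.
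- A nonzero $\nu_i$ is divisible by at most one of $\mu_1,\dots,\mu_p$, because $\nu_i\le L$.
- For fixed $a$, each $\nu_i$ is an affine function of the *residue indicators* $\mathbf 1[x_i\equiv b\pmod{\rho_j}]$. There are at most $pL\rho_L$ of these.

Call distinct $a,x\in U$ *adjacent* if $\mu_i$ divides all of $\nu_1,\dots,\nu_p$, where $i$ is the first coordinate in which $a$ and $x$ differ. This relation is symmetric. We bound its independence number by the polynomial method of [2, 12].

**Lemma 4.** A set of pairwise nonadjacent points of $U$ has at most $e^{O(\eta)}$ elements.

*Proof.* Fix $i$. Let $Y$ be a subset of the given set whose points share their first $i-1$ coordinates and have distinct $i$th coordinates. For $a\in Y$, define over the field with $\mu_i$ elements

$$
\phi_a(x):=\prod_{j=1}^p\big(1-\nu_j(a,x)^{\mu_i-1}\big).
$$

Then $\phi_a(a)=1$. By nonadjacency and Fermat's little theorem, $\phi_a(x)=0$ for all other $x\in Y$. So the functions $\phi_a$ are linearly independent. They are polynomials of degree at most $p\mu_i$ in the residue indicators, and therefore

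$$
|Y|\le(1+pL\rho_L)^{p\mu_i}=e^{O(\eta)}.
$$

Thus, once the first $i-1$ coordinates are fixed, the $i$th takes at most $e^{O(\eta)}$ values in the given set. Multiplying these bounds over $i$ proves the lemma. ∎

The linear function $\ell(x):=\sum_in^{p-i}x_i$ orders $U$ lexicographically. Put

$$
g_a(x):=2\ell(x)-2\ell(a)+1.
$$

On $U$, this is positive when $\ell(x)\ge\ell(a)$ and negative otherwise.

**Lemma 5.** There is a positive integer $\Lambda=e^{O(\eta)}$ such that, for every $a\in U$, some function $f_a:U\to\mathbb R$ has the following properties.

(a) $f_a\ge0$ and $f_a+g_a\ge0$ on $U$.

(b) Suppose that $x$ is equal or adjacent to $a$. Then $f_a(x)=0$ if $\ell(x)\ge\ell(a)$, and $f_a(x)+g_a(x)=0$ if $\ell(x)<\ell(a)$.

(c) $f_a$ is a linear combination of the functions $\mathbf 1[b^Tx\ge\beta]$ and $\ell(x)\mathbf 1[b^Tx\ge\beta]$, where

$$
(b,\beta)\in\mathcal T:=\{0,\dots,\Lambda\}^p\times\{0,\dots,p\Lambda n\}.
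$$

*Proof.* We first express the lexicographic comparison by functions of single coordinates. Let

$$
\sigma_a(x):=\sum_{i=1}^p\mathbf 1[x_i<a_i\text{ and }\mu_i\mid\nu_i].
$$

Suppose that $x$ is adjacent to $a$ and first differs from it in coordinate $i$. The terms before the $i$th vanish, and the $i$th equals $\mathbf 1[x_i<a_i]$. For $j>i$, either $x_j=a_j$, or $\nu_j$ is a nonzero multiple of $\mu_i$ and hence not a multiple of $\mu_j$. So the later terms vanish too. Since also $\sigma_a(a)=0$,

$$
\sigma_a(x)=\mathbf 1[\ell(x)<\ell(a)]\quad\text{whenever $x$ is equal or adjacent to $a$.}\tag{6}
$$

Next we construct a penalty for all other points. Let $A_i(u):=\prod_{j=1}^{\lfloor L/\mu_i\rfloor}(u-j\mu_i)^2$, and put

$$
\pi_a(x):=\Big(\sum_{j=1}^p\nu_j\Big)\prod_{i=1}^p\Big(\sum_{j<i}\nu_j+A_i(\nu_i)+\sum_{j>i}\nu_jA_i(\nu_j)\Big).
$$

Every summand is a nonnegative integer. The leading factor vanishes exactly when $x=a$. The factor indexed by $i$ vanishes exactly when $x$ is adjacent to $a$ and first differs from it in coordinate $i$. Thus $\pi_a(x)=0$ if $x$ is equal or adjacent to $a$, and $\pi_a(x)\ge1$ otherwise.

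Define

$$
f_a:=M_a\pi_a-g_a\sigma_a,\qquad M_a:=(p+1)\max_U|g_a|.
$$

Where $\pi_a=0$, equation (6) gives $f_a=\max\{0,-g_a\}$. Elsewhere $f_a\ge\max_U|g_a|$, because $0\le\sigma_a\le p$. This proves (a) and (b).

For (c), note that $\pi_a$ is a polynomial in the residue indicators of degree at most $D:=\lceil1+p(2\sqrt L+1)\rceil$. Put $\Lambda:=\rho_L^D=e^{O(\eta)}$. Each monomial is periodic in all coordinates with a common period $\rho\le\Lambda$. Its Fourier expansion on $(\mathbb Z/\rho\mathbb Z)^p$, after taking real parts, writes it as a sum of functions of single linear forms $b^Tx$ with $b\in\{0,\dots,\rho-1\}^p$.

On $U$, such a form takes integer values between $0$ and $p\Lambda n$. Every function of it is therefore a linear combination of the indicators $\mathbf 1[b^Tx\ge\beta]$ with $(b,\beta)\in\mathcal T$. This handles $\pi_a$. Each term of $\sigma_a$ depends on one coordinate, so $\sigma_a$ is also a combination of these indicators. As $g_a$ is affine in $\ell$, the product $g_a\sigma_a$ has the form required in (c). ∎

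### 4.3 Dependence on the number of scenarios

**Theorem 3.** For every $p\ge1$ there is a constant $C_p$ with the following property. For all sufficiently large $N$, there is a TSS-DP satisfying (i)–(iii), with $N$ scenarios, $X$ a box in $\mathbb R^p$, $q=|H|=2$, $m=\max\{5,2p\}$ and $\Delta\le N^p$, such that every formulation of size $s$ with $k$ binary and $l$ general integer variables satisfies

$$
2^ks\ \ge\ N^{p+1}(l+1)^{-l}\exp\!\Big(-C_p(l+1)\sqrt{\log N\log\log N}\Big).\tag{7}
$$

The set $\mathcal P$ is unchanged if $X$ is replaced by its integer points, and recourse is then relatively complete.

*Proof.* We have $n\le|\mathcal T|\le ne^{O(\eta)}$. Choose the largest $L$ for which $|\mathcal T|\le N/2$. Passing from $L$ to $L+1$ multiplies $n$ by $O(L\log L)$. By maximality,

$$
Ne^{-O(\eta)}\le n\le N,\qquad\eta=O(\sqrt{\log N\log\log N}).
$$

Let $X=[0,n-1]^p$. For every $(b,\beta)\in\mathcal T$, include a *threshold scenario*

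$$
\big(y=(0,0),\ b^Tx\le\beta-1\big)\ \vee\ \big(y=(1,\ell(x)),\ b^Tx\ge\beta\big).
$$

The remaining scenarios, at least $N/2$ in number, form a set $\Omega_f$ of *free scenarios*

$$
\big(y=(0,0)\big)\ \vee\ \big(y=(1,\ell(x))\big).
$$

The data satisfy the stated bounds. The threshold scenarios in which $b$ is a unit vector force $x\in U$. For each $x\in U$, every scenario is feasible, and the threshold scenario $(b,\beta)$ has the unique solution

$$
y=\mathbf 1[b^Tx\ge\beta]\,(1,\ell(x)).
$$

This proves the last sentence of the theorem. Moreover, a point of $\mathcal P$ is determined by the binary vector $(y_1(\omega))_{\omega\in\Omega}$. Hence every point of $\mathcal P$ is a vertex of $\operatorname{conv}(\mathcal P)$.

By Lemma 5(c), there is a linear function $\hat f_a$ of the variables of the threshold scenarios that equals $f_a(x)$ on $\mathcal P$. For $(a,\omega)\in I:=U\times\Omega_f$, define

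$$
\psi_{a,\omega}:=\hat f_a+2y_2(\omega)+(1-2\ell(a))y_1(\omega).
$$

On $\mathcal P$, this equals $f_a(x)$ if $y_1(\omega)=0$, and $f_a(x)+g_a(x)$ if $y_1(\omega)=1$. It is nonnegative by Lemma 5(a).

Let $v_{a,\omega}\in\mathcal P$ be the point with $x=a$ in which $\omega$ is the only free scenario using its second term. Lemma 5(b) gives $\psi_{a,\omega}(v_{a,\omega})=1$.

Take distinct indices $(a,\omega)$ and $(a',\omega')$ such that $a'$ is equal or adjacent to $a$. By symmetry, assume $\ell(a)\le\ell(a')$.

- If $\omega\ne\omega'$, then $\psi_{a,\omega}(v_{a',\omega'})=f_a(a')=0$.
- If $\omega=\omega'$, then $\ell(a)<\ell(a')$, and $\psi_{a',\omega}(v_{a,\omega})=f_{a'}(a)+g_{a'}(a)=0$.

In both cases the indices are joined in the graph of Lemma 3. An independent set in that graph therefore has distinct, pairwise nonadjacent first components. By Lemma 4, we may take $\alpha=e^{O(\eta)}$.

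Since $s\ge1$, Lemma 3 gives

$$
n^pN/2\le|I|\le2^{k+1}s(l+1)^l(3\alpha)^{l+1}.
$$

Substituting the bounds on $n$, $\alpha$ and $\eta$ proves (7). ∎

**Corollary 3.** Fix $p\ge1$, $l\ge0$ and $\kappa\in[0,p]$. Fix also bounds $\bar q\ge2$, $\bar m\ge\max\{5,2p\}$ and $\bar h\ge2$. Consider all TSS-DPs with $N$ scenarios that satisfy (i)–(iii) with

$$
d=p,\qquad q\le\bar q,\qquad m\le\bar m,\qquad|H|,|S|\le\bar h,\qquad\Delta\le N^p.
$$

Over this class, the worst-case size of a smallest formulation with at most $\kappa\log_2N$ binary variables and at most $l$ general integer variables is $N^{p+1-\kappa+o(1)}$.

*Proof.* Theorem 3 gives the lower bound. In this class, $t=O(N)$, $p\log_2N\le k^*\le p\log_2N+O(1)$, and $\mathrm{poly}$ is bounded by a power of $\log N$. Corollary 1 with $k=\lfloor\kappa\log_2N\rfloor$ gives the upper bound. ∎

**Remark 2.** Take $k=0$ and $l=p$. A formulation that keeps $x$ in an integer box and is otherwise linear may need size $N^{p+1-o(1)}$. For a super-facial first stage, size $O(N)$ suffices when the other parameters are fixed. The difficulty in Example 1 of [6] therefore cannot be overcome in general by adding $O(N)$ parametric inequalities, even with auxiliary continuous variables.

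### 4.4 Dependence on the size of a scenario

The number $k^*$ also contains the term $d\lceil\log_2F\rceil\le dm$. We show that this term cannot be dropped. The construction uses iterated tent maps, a familiar modeling device [8].

**Theorem 4.** For all $p,n\ge1$, there is a TSS-DP satisfying (i)–(iii), with $X=[0,1]^p$, $(pn)^2$ scenarios, $|H|=4$, $q=2n+1$, $m=O(p+n)$ and $\Delta=3$, such that every formulation of size $s$ with $k$ binary variables and no general integer variables satisfies

$$
2^k(s+1)\ge1.5^{pn}.
$$

*Proof.* Let $\varphi(u):=\min\{3u,3-3u\}$. For $1\le i\le p$ and $1\le a\le n$, an *$(i,a)$-chain* consists of variables $u_1,\dots,u_a\in[0,1]$ with $u_j\le\varphi(u_{j-1})$, where $u_0=x_i$, together with the disjunction

$$
(u_a=3u_{a-1})\ \vee\ (u_a=3-3u_{a-1}).
$$

Label its terms $0$ and $1$. Either term forces $u_a=\varphi(u_{a-1})$. The first forces $u_{a-1}\le\frac13$ and the second forces $u_{a-1}\ge\frac23$, so $u_{a-1}$ determines the label.

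For each ordered pair $((i,a),(i',a'))$, create a scenario containing an $(i,a)$-chain, an $(i',a')$-chain and an output variable. Each of its four terms selects the two labels and fixes the output to their product. Unused variables are fixed to zero.

Let $\mathcal P_0:=\mathcal P$. For $1\le j\le n$, let $\mathcal P_j$ consist of the points of $\mathcal P_{j-1}$ at which every $(i,a)$-chain with $a\ge j$ has $u_j=\varphi^j(x_i)$, where $\varphi^j$ is the $j$th iterate.

On $\mathcal P_{j-1}$, every such chain satisfies $u_j\le\varphi^j(x_i)$, with equality when $a=j$. Hence its variable $u_j$ is at most the last variable of a fixed $(i,j)$-chain. These are linear inequalities, and $\mathcal P_j$ is the subset of $\mathcal P_{j-1}$ on which all of them are tight. By induction, $\operatorname{conv}(\mathcal P_n)$ is a face of $\operatorname{conv}(\mathcal P)$.

On $\mathcal P_n$, all $(i,a)$-chains have the same label $\beta_{ia}$, so the outputs form the matrix $\beta\beta^T$. Every $\beta\in\{0,1\}^{pn}$ occurs. Indeed, for each $i$, start with $u_n=0$ and work backwards, setting $u_{a-1}=u_a/3$ if $\beta_{ia}=0$ and $u_{a-1}=1-u_a/3$ otherwise. Then take $x_i=u_0$.

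Thus a face of $\operatorname{conv}(\mathcal P)$ projects onto $\mathrm{COR}(pn)$, and the facts in Section 2 give the bound. ∎

For $n\ge p$, Theorem 2 uses $O(pn)$ binary variables on these instances. Theorem 4 shows that every polynomial-size formulation without general integer variables needs $\Omega(pn)$.

## 5. Conclusion

Under assumptions (i)–(iii), the second stage of a TSS-DP can be convexified exactly without a super-facial first stage. The number of additional binary variables is logarithmic in the number of scenarios. For a general first stage of fixed dimension $p$, disjunctions of fixed size and data bounded by $N^p$, the resulting trade-off with formulation size is optimal up to a factor $N^{o(1)}$.

The construction uses circuits and large coefficients, and we make no claim about its computational performance. Its size is linear in the number of terms in disjunctive normal form, which can be exponential for a second stage given in conjunctive form. The bound (7) remains $N^{p+1-o(1)}$ for $l=o(\sqrt{\log N/\log\log N})$. We leave open the exact trade-off for larger numbers of general integer variables.
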